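# The Limits of Hyperplane Hashing Beyond the Unit Hypersphere

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperplane hashing answers Point-to-Hyperplane Nearest Neighbor Search (P2HNNS) with hash functions under which near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. The schemes NH and FH of Huang, Lei, and Tung need no data normalization. However, their near and far probabilities differ by only $O(\delta^2)$, where $\delta\le1$ is the far distance divided by the radius of the data. We ask whether any other asymmetric transformation can do better.

For data in $\mathbb R^{d-1}$ with $d\ge3$ and a fixed approximation ratio, we show that the largest possible difference is $\Theta(\delta^{\min\{(d-2)/2,\,2\}})$, for both ordinary and reverse hash families. For fixed $d\ge6$ and every $p_1\le1/2$, the largest possible value of $1-p_2/p_1$ is $\Theta(\min\{1,\delta^2p_1^{-4/(d-2)}\})$. A new family, Parabolic Hyperplane hashing (PH), reaches $p_2=0$ with $p_1=\Theta(\delta^{(d-2)/2})$ in every fixed dimension $d\ge3$, which is optimal. When $d$ grows, our bounds on $1-p_2/p_1$ match within a factor $O(\log(2/\delta))$, and within a constant if $p_1\ge2^{-O(d)}$.

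**CCS CONCEPTS:** Theory of computation → Nearest neighbor algorithms.

**KEYWORDS:** Locality-Sensitive Hashing; Hyperplane Queries; Asymmetric Transformation; Lower Bounds

## 1 INTRODUCTION

In P2HNNS, a database holds $n$ data objects in $\mathbb R^{d-1}$. A query $\mathbf q\in\mathbb R^d$ describes a hyperplane and asks for the data object closest to it. If the normal vector $(q_1,\dots,q_{d-1})$ has unit length, the distance is

$$d_{P2H}(\mathbf p,\mathbf q)=|\langle\mathbf o,\mathbf q\rangle|,\qquad\mathbf o=(\mathbf p;1).$$

Early hyperplane hashing schemes [12–14] assume that the data lie on the unit hypersphere. Huang, Lei, and Tung [10] removed this assumption with a quadratic transformation, which leads to Nearest Hyperplane hashing (NH) and Furthest Hyperplane hashing (FH).

They also noticed a cost. After the transformation, every squared distance contains a large constant determined by the largest data norm, so near and far pairs behave almost alike. Scale the data into the unit ball, let $R$ be the search radius and $c$ the approximation ratio, and put $\delta=cR$. The near and far probabilities of NH and FH then differ by $O(\delta^2)$. Concatenating hash functions does not help, because it leaves $\rho=\ln(1/p_1)/\ln(1/p_2)$ unchanged.

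In this paper, we ask whether the transformation is to blame. *Over all asymmetric transformations and all hash functions, which pairs $(p_1,p_2)$ are attainable for given $d$ and $\delta$?*

### 1.1 Our Contributions

Fix $c>1$ and let $d\ge3$, $\delta\le1$, and $0<p_1\le1/2$. The answer is governed by

$$m=d-2,\qquad\kappa=p_1^{-4/m},\qquad\Gamma=m\delta^2(\kappa-1).\tag{1}$$

**A New Hash Family.** We construct families with $\ln(p_1/p_2)=\Omega(\Gamma)$, and with $p_2=0$ once $\delta^2\kappa$ exceeds a constant (Theorem 3.1). For bounded $\kappa$, we have $\Gamma=\Theta(\delta^2\ln(1/p_1))$, which concatenation already achieves. For large $\kappa$, our family PH improves this logarithmic growth in $1/p_1$ to polynomial growth.

**A Limit for All Families.** Suppose $d\ge6$ and $\delta^2\kappa$ is below a small absolute constant. Then every family satisfies $\ln(p_1/p_2)=O(\min\{\ell\Gamma,\Gamma+\ell\})$, where $\ell=\min\{m,\ln(e\kappa)\}$ (Theorem 4.1). In this range, the two bounds match up to a constant when $d$ is fixed, when $p_1\ge2^{-O(d)}$, or when $\Gamma\ge\ell$.

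**A Critical Dimension.** The largest difference $p_1-p_2$ is $\Theta(\delta^{\min\{m,4\}/2})$, and the same holds for reverse families (Theorem 4.2). Thus, the order $\delta^2$ of the quadratic transformation is optimal exactly when $d\ge6$.

**Optimal Query Cost.** For fixed $d$, the best query cost of $(K,L)$-bucketing is $\Theta(\min\{n,\delta^{-(d-2)/2}\})$ (Corollary 4.2). No family beats both PH and the linear scan by more than a constant factor.

### 1.2 Related Work

**Hyperplane Hashing.** Jain et al. [12] gave the first families for normalized data, and Liu et al. [13, 14] gave bilinear and multilinear ones. Aumüller et al. [2] obtained $\rho=(1-\delta^2)/(1+\delta^2)$ asymptotically for separating orthogonal unit vectors from those with absolute inner product at least $\delta$. These guarantees, like those of [10], do not improve in lower dimensions.

**Lower Bounds.** The classic limits on LSH concern point queries [16]. Neyshabur and Srebro [15] ruled out asymmetric LSH for inner products over an unbounded domain.

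The closest results to Theorem 4.1 are the rectangle bounds of Chakrabarti and Regev [4] and Sherstov [18] for Gap-Hamming-Distance and gap orthogonality. In our terms, they address a constant ratio $p_1/p_2$ in dimension of order $\delta^{-2}$. For exact incidences, Göös et al. [9] showed that point–line incidence has no constant-cost randomized protocol, and Adibelli and Tomon [1] bounded the $\gamma_2$-norm of point–hyperplane incidence matrices. We know of no earlier trade-off among $p_1$, $p_2$, $\delta$, and $d$.

**Techniques.** Boxes of width $\sqrt\delta$ and height $\delta$, which PH uses, are familiar from convex approximation [8] and from Knapp's example in harmonic analysis. Equation 6 below is the classical $L^2$ smoothing of the Radon transform, which also underlies the high–low method for incidences [6]. Alone, it loses a factor $d$ in our problem. We reduce this loss with Beckner's sharp Hausdorff–Young inequality [3].

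## 2 PRELIMINARIES

Data objects lie in the unit ball of $\mathbb R^{d-1}=\mathbb R^{m+1}$, and queries are arbitrary hyperplanes. Let $R>0$ and $\delta=cR\le1$. A pair $(\mathbf p,\mathbf q)$ is *near* if $d_{P2H}(\mathbf p,\mathbf q)\le R$ and *far* if $d_{P2H}(\mathbf p,\mathbf q)\ge\delta$.

### 2.1 Asymmetric Hash Families

A *family* is a random pair $(h,h')$ of maps from data objects and queries, respectively, to a countable set of labels. The maps are jointly measurable in the input and the randomness. A pair *collides* if $h(\mathbf p)=h'(\mathbf q)$ and is *separated* otherwise. Any asymmetric transformation, into any dimension, can be absorbed into $h$ and $h'$.

**Definition 2.1 (LSH Family):** *A family is $(R,cR,p_1,p_2)$-sensitive if near pairs collide with probability at least $p_1$ and far pairs collide with probability at most $p_2$.*

**Definition 2.2 (Reverse LSH Family):** *A family is reverse $(R,cR,\xi_1,\xi_2)$-sensitive if near pairs are separated with probability at least $\xi_1$ and far pairs are separated with probability at most $\xi_2$.*

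Definition 2.2 has the orientation used by FH. As in the definition of reverse families in [10], separation means distinct labels. FH itself uses query-centered intervals, and its $O(\delta^2)$ difference follows directly from its separation formula.

The *constant family* gives all inputs one label. *Thinning* gives data objects and queries two different null labels with a fixed probability. It multiplies $p_1$ and $p_2$ by any chosen common factor in $(0,1]$.

### 2.2 Analytic Tools

Write $\mathrm e(t)=e^{2\pi it}$ and $\hat f(\omega)=\int f(x)\,\mathrm e(-\langle\omega,x\rangle)\,dx$.

**Theorem 2.1 (Beckner [3]):** *Let $r\ge2$ and $1/r+1/r'=1$. Every $f\in L^{r'}(\mathbb R^m)$ satisfies $\|\hat f\|_r\le\big(r'^{1/r'}/r^{1/r}\big)^{m/2}\|f\|_{r'}$.*

Since $r'^{1/r'}\le e^{1/r}$, rescaling and Hölder's inequality give, for $\nu\ne0$,

$$\Big|\iint f(x)g(y)\,\mathrm e(\nu\langle x,y\rangle)\,dx\,dy\Big|\le\Big(\frac e{r\nu^2}\Big)^{m/(2r)}\|f\|_{r'}\|g\|_{r'}.\tag{2}$$

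For $r=2$, Plancherel's theorem gives the factor $|\nu|^{-m/2}$ instead.

We use two further standard facts. If $f$ is bounded on $\mathbb R$ and $\hat f$ is supported in $[-\Omega,\Omega]$, then $\|f''\|_\infty\le(2\pi\Omega)^2\|f\|_\infty$ (Bernstein's inequality). Also, a convolution of symmetric unimodal densities is symmetric and unimodal.

## 3 HYPERPLANE HASHING SCHEMES

### 3.1 Overview

Write a data object as $(u,z)\in\mathbb R^m\times\mathbb R$ and a hyperplane as the graph of $u\mapsto\langle v,u\rangle+w$. Their vertical offset is

$$t=z-w-\langle u,v\rangle,\qquad|t|=d_{P2H}\cdot\sqrt{1+\|v\|^2}.$$

The only term that couples the two inputs is $\langle u,v\rangle$. If both sides know $u$ and $v$ to precision $a$, they can split this term with error $a^2$. PH therefore matches the cells of $u$ with the cells of $v$ at random. One lucky match, of probability about $a^m$, informs both sides at once.

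We first treat large $p_1$ with a known construction, and then present PH. Throughout this section, $\eta=1-1/\min\{c,2\}$, so that $R\le(1-\eta)\delta$.

### 3.2 Quadratic Transformation

The next lemma combines the ideas of [10, 12] with random sign hashing [5].

**Lemma 3.1:** *For every $p_1\le1/2$, there is an $(R,cR,p_1,p_2)$-sensitive family with $\ln(p_1/p_2)=\Omega(\eta\delta^2\ln(1/p_1))$.*

PROOF. Clip $q_d$ to $[-2,2]$. A query affected by clipping is far from every data object both before and after. Now $\mathbf o\otimes\mathbf o/2$ and $-\mathbf q\otimes\mathbf q/5$ have norm at most 1. Pad them to unit vectors using two different new coordinates. Their inner product is $-d_{P2H}^2/10$.

With probability $1/2$, hash both by the sign of a common Gaussian projection. Otherwise, use the constant family. The collision probability is

$$\frac34-\frac1{2\pi}\arcsin\frac{d_{P2H}^2}{10}.$$

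It is at least $1/2$, decreases with the distance, and drops by at least $\eta\delta^2/(20\pi)$ between $R$ and $\delta$. Concatenate $\lfloor\log_2(1/p_1)\rfloor$ independent copies and apply thinning. $\square$

### 3.3 Parabolic Hyperplane Hashing

**PH Hash Family.** Given $0<a\le1$, let $s=a/\sqrt m$ and $\mathcal J=\{k\in\mathbb Z^m:\|k\|\le4\sqrt m/a\}$. Draw the following independently:

- a uniformly random rotation of $\mathbb R^{m+1}$, which is applied to both inputs first;
- uniform shifts $\theta,\theta'\in[-\frac12,\frac12]^m$;
- a uniform $k\in\mathcal J$;
- a pair $(\chi,\chi')$ of hash functions on $\mathbb R$, specified in Lemma 3.3.

For $i,j\in\mathbb Z^m$, put $\bar u_i=s(i-\theta)$ and $\bar v_j=s(j-\theta')$. A data object $(u,z)$ finds the grid point $\bar u_i$ nearest to $u$ and takes the label

$$h(\mathbf p)=\big(i,\ \chi(z-\langle u,\bar v_{i-k}\rangle)\big).\tag{3}$$

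A query is *accepted* if it is a graph whose slope satisfies $\|v\|^2\le\eta/2$. An accepted query finds the grid point $\bar v_j$ nearest to $v$ and takes the label

$$h'(\mathbf q)=\big(j+k,\ \chi'(w+\langle\bar u_{j+k},v-\bar v_j\rangle)\big).\tag{4}$$

Other queries take a null label. A pair is *matched* if the query is accepted and $i=j+k$.

**Example 3.1:** Let $d=3$ and $a=0.1$, and suppose the rotation and shifts are trivial. Take $\mathbf p=(0.32,0.30)$ and the line $z=0.47u+0.15$, so that $t=-0.0004$. Then $i=3$ and $j=5$, and the pair is matched when $k=-2$. The arguments of $\chi$ and $\chi'$ are $0.140$ and $0.141$. Their difference is within $0.0006$ of $t$, although the grid width is $0.1$. $\triangle$

**Lemma 3.2:** *Every pair is matched with the same probability $\pi_0$, and $\pi_0\eta/8\ge(a/A_0)^m$ for some $A_0\ge1$ depending only on $\eta$. Conditioned on a match and on the rotation, the arguments of $\chi$ and $\chi'$ differ by $t+Z$, where $Z$ is the inner product of two independent uniform vectors in $[-s/2,s/2]^m$.*

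PROOF. The rotated normal vector is uniform on the sphere, so every query is accepted with the same probability. Acceptance holds on a cap whose radius depends only on $\eta$. A covering argument shows that this cap has measure $2^{-O_\eta(m)}$.

For an accepted query, $\|i\|,\|j\|\le1/s+\sqrt m\le2\sqrt m/a$, so $i-j\in\mathcal J$. Hence, a match has probability exactly $1/|\mathcal J|$, whatever the shifts are. Comparing volumes gives $|\mathcal J|\le(21/a)^m$. This proves the first claim, and it shows that conditioning on a match does not change the law of the shifts.

On a match, the difference of the arguments is

$$z-w-\langle u,\bar v_j\rangle-\langle\bar u_i,v-\bar v_j\rangle=t+\langle u-\bar u_i,\ v-\bar v_j\rangle.$$

The shifts make the two rounding errors independent and uniform. $\square$

**Lemma 3.3:** *Let $Y=m\delta^2/a^4$. One can choose $(\chi,\chi')$ so that, conditioned on a match, near pairs collide with probability at least $\pi_1\ge\eta/8$ and far pairs with probability at most $\pi_2$, where $\ln(\pi_1/\pi_2)=\Omega_\eta(Y)$. If $a^2\le\eta\delta$, one can take $\pi_2=0$.*

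PROOF. For an accepted query, $\sqrt{1+\|v\|^2}\le1+\eta/4$. Thus, near pairs have $|t|\le t_0:=(1-3\eta/4)\delta$, and far pairs have $|t|\ge\delta$.

The variable $Z$ is a sum of $m$ independent symmetric terms, each bounded by $s^2/4$. Hence $|Z|\le a^2/4$ and $\mathbb EZ^2\le\sigma^2:=a^4/(16m)$. By Hoeffding's inequality,

$$\varepsilon:=\Pr[|Z|>\eta\delta/4]\le2e^{-\eta^2Y/2}.$$

Define $Y_0$ by $2e^{-\eta^2Y_0/4}=\eta/8$.

*Case 1: $Y\ge Y_0$ or $a^2\le\eta\delta$.* Let $\chi=\chi'$ be a randomly shifted partition into intervals of length $(1-\eta/4)\delta$, as in [7]. When $|Z|\le\eta\delta/4$, a near pair collides with probability at least $\eta/4$, and a far pair does not collide. So we can take $\pi_1=\eta/8$ and $\pi_2=\varepsilon$. If $a^2\le\eta\delta$, then $\varepsilon=0$. If $Y\ge Y_0$, then $\ln(\pi_1/\pi_2)\ge\eta^2Y/4$.

*Case 2: otherwise.* We use random Fourier bits, in the spirit of [17]. Let $W^2=3(\delta^2+\sigma^2)$, and draw $\zeta\sim\mathcal N(0,W^{-2})$ and a uniform phase $\phi$. On input $x$, each of $\chi$ and $\chi'$ compares $\cos(\zeta x+\phi)$ with its own independent uniform threshold in $[-1,1]$. The collision probability is

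$$\Phi(t)=\frac12+\frac14\,\mathbb E\exp\Big(-\frac{(t+Z)^2}{2W^2}\Big).$$

Given one rounding error, $Z$ is a sum of independent symmetric uniform variables. So $\Phi$ is even and nonincreasing for $t\ge0$. Since $(x^2-1)e^{-x^2/2}\le-1+\frac32x^2$, we have $\Phi''(t)\le-1/(8W^2)$ for $|t|\le\delta$. Taking $\pi_1=\Phi(t_0)\ge1/2$ and $\pi_2=\Phi(\delta)$,

$$\ln\frac{\pi_1}{\pi_2}\ge\pi_1-\pi_2\ge\frac{\delta^2-t_0^2}{16W^2}\ge\frac{\eta Y}{4(1+16Y_0)}.\qquad\square$$

**Theorem 3.1:** *For every $c>1$, there is a constant $A$, depending only on $\min\{c,2\}$, with the following property. For all $d\ge3$, $\delta\le1$, and $p_1\le1/2$, some $(R,cR,p_1,p_2)$-sensitive family has $\ln(p_1/p_2)\ge\Gamma/A$. If $\delta^2\kappa\ge A$, one can take $p_2=0$.*

PROOF. If $\kappa<A_0^4$, then $m(\kappa-1)\le\kappa m\ln\kappa\le4A_0^4\ln(1/p_1)$, and Lemma 3.1 applies.

Otherwise, use PH with $a=A_0p_1^{1/m}\le1$. By Lemmas 3.2 and 3.3, near pairs collide with probability at least $\pi_0\pi_1\ge p_1$, and far pairs with probability at most $\pi_0\pi_2$. Moreover, $Y=m\delta^2\kappa/A_0^4\ge\Gamma/A_0^4$. Thinning gives the first claim.

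If $\delta^2\kappa\ge A_0^4/\eta^2$, then $\kappa\ge A_0^4$ and $a^2\le\eta\delta$. This gives the second claim. $\square$

**Remarks.** Equations 3 and 4 take $O(d)$ operations after the rotation. With $p_2=0$, every colliding data object is within distance $cR$ of the query. The price is $p_1=(\delta^2/A)^{(d-2)/4}$, so this setting suits low dimensions.

## 4 LIMITS OF HYPERPLANE HASHING

We average an arbitrary family over random inputs to obtain a function of one variable, its collision profile. The Fourier transform of this profile decays quickly, so the profile cannot have a narrow peak.

### 4.1 Collision Profile

Draw $(x,\alpha)$ and $(y,\beta)$ independently and uniformly from $\mathcal C=[-\frac12,\frac12]^m\times[-\frac12,\frac12]$. They represent the data object $(x,\alpha)/\sqrt m$, which lies in the unit ball, and the hyperplane $z=(\langle y,u\rangle+\beta)/\sqrt m$. The slope has norm at most $1/2$, so

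$$\frac{|\tau|}{2\sqrt m}\le d_{P2H}\le\frac{|\tau|}{\sqrt m},\qquad\text{where }\tau=\alpha-\beta-\frac{\langle x,y\rangle}{\sqrt m}.$$

Thus, the pair is near if $|\tau|\le R\sqrt m$, and far if $|\tau|\ge\Delta:=2\delta\sqrt m$.

Let $b$ be the density of $\tau$. Given $y$, the variable $\tau$ is a sum of independent symmetric uniform variables, so $b\le b(0)$. Also, $b(0)\ge1-\mathbb E|\langle x,y\rangle|/\sqrt m\ge11/12$.

The *collision profile* $G$ is the density of the measure $U\mapsto\Pr[\tau\in U\text{ and the pair collides}]$. It has compact support, and $b$ is the profile of the constant family. Lemma 4.1 shows that $\hat G$ is integrable, so we take all profiles to be continuous. An $(R,cR,p_1,p_2)$-sensitive family then satisfies

$$G(0)\ge p_1b(0),\qquad0\le G(\tau)\le p_2b(\tau)\le p_2b(0)\quad\text{for }|\tau|\ge\Delta.\tag{5}$$

**Lemma 4.1:** *For every family, every $r\ge2$, and every $\omega\ne0$,*

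$$\int\Big(\frac{|\omega|}{\sqrt m}\Big)^{m/2}|\hat G(\omega)|\,d\omega\le1,\tag{6}$$

$$|\hat G(\omega)|\le\hat G(0)^{1-2/r}\Big(\frac{em}{r\omega^2}\Big)^{m/(2r)}.\tag{7}$$

PROOF. For a given $(h,h')$, let $E_i,F_i\subseteq\mathcal C$ be the sets of data objects and queries with label $i$. Put $\mu_i=\sqrt{|E_i||F_i|}$. Then $\sum_i\mu_i\le1$ by the Cauchy–Schwarz inequality, and $\mathbb E\sum_i\mu_i^2=\hat G(0)$. Define

$$f_{i,\omega}(x)=\int\mathbf 1_{E_i}(x,\alpha)\,\mathrm e(-\omega\alpha)\,d\alpha,\qquad g_{i,\omega}(y)=\int\mathbf 1_{F_i}(y,\beta)\,\mathrm e(\omega\beta)\,d\beta.$$

With $\nu=\omega/\sqrt m$,

$$\hat G(\omega)=\mathbb E\sum_i\iint f_{i,\omega}(x)\,g_{i,\omega}(y)\,\mathrm e(\nu\langle x,y\rangle)\,dx\,dy.$$

The $i$-th term has modulus at most $|\nu|^{-m/2}\|f_{i,\omega}\|_2\|g_{i,\omega}\|_2$. By the Cauchy–Schwarz inequality and Plancherel's theorem in $\alpha$ and $\beta$, we have $\int\|f_{i,\omega}\|_2\|g_{i,\omega}\|_2\,d\omega\le\mu_i$. This proves Equation 6.

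Next, $|f_{i,\omega}|\le1$ and $\|f_{i,\omega}\|_1\le|E_i|$, so $\|f_{i,\omega}\|_{r'}\le|E_i|^{1-1/r}$. The same holds for $g_{i,\omega}$ and $F_i$. By Equation 2, the $i$-th term has modulus at most $(em/(r\omega^2))^{m/(2r)}\mu_i^{2-2/r}$. Finally, Hölder's inequality gives

$$\mathbb E\sum_i\mu_i^{2-2/r}\le\Big(\mathbb E\sum_i\mu_i^2\Big)^{1-2/r}\Big(\mathbb E\sum_i\mu_i\Big)^{2/r}\le\hat G(0)^{1-2/r}.\qquad\square$$

### 4.2 Trade-off Between $p_1$ and $p_2$

Let $m\ge4$, $\lambda=p_2/p_1<1$, and $S=\max G$. By Equation 5, $S\ge p_1/2$, and $G(\tau)\le\lambda S$ for $|\tau|\ge\Delta$. We measure the high frequencies of $G$ by

$$T(\Omega)=\frac1S\int_{|\omega|>\Omega}\Big(\frac\omega\Omega\Big)^2|\hat G(\omega)|\,d\omega.$$

**Lemma 4.2:** *Let $\gamma=2\pi\Omega\Delta$. If $T(\Omega)\le e^{-\gamma}/4$, then $\lambda>0$ and $\ln(1/\lambda)\le2\min\{\gamma,\gamma^2\}$.*

PROOF. Write $T=T(\Omega)$ and $G=G_0+G_1$, where $\hat G_0$ is the restriction of $\hat G$ to $[-\Omega,\Omega]$. Then $\|G_1\|_\infty\le TS$ and $\|G_1''\|_\infty\le(2\pi\Omega)^2TS$.

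Suppose $\gamma\le1$. Bernstein's inequality for $G_0$ gives

$$\|G''\|_\infty\le(2\pi\Omega)^2(1+2T)S\le\tfrac32(2\pi\Omega)^2S.$$

The maximum of $G$ is attained in $(-\Delta,\Delta)$, within distance $\Delta$ of an endpoint. The derivative vanishes at the maximum, so Taylor's theorem gives $1-\lambda\le\frac34\gamma^2$. Hence $\ln(1/\lambda)\le2\gamma^2$.

Suppose $\gamma>1$. The function $G_0$ is entire, and $|G_0(\zeta)|\le\|\hat G\|_1e^{2\pi\Omega|\operatorname{Im}\zeta|}$. Remove the real rays $|\tau|\ge\Delta$ from the complex plane, and on the remaining domain consider

$$H(\zeta)=G_0(\zeta)\exp\big(-2\pi\Omega\sqrt{\Delta^2-\zeta^2}\big).$$

The principal square root is holomorphic there, and its real part is at least $|\operatorname{Im}\zeta|$. So $H$ is bounded. Its boundary values on the rays have modulus at most $(\lambda+T)S$. By the Phragmén–Lindelöf principle, this bound holds throughout the domain.

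At the maximum of $G$, we obtain $(1-T)S\le(\lambda+T)Se^\gamma$. Thus $\lambda\ge e^{-\gamma}/2$, and $\ln(1/\lambda)\le2\gamma$. $\square$

**Theorem 4.1:** *There is an absolute constant $C\ge2$ with the following property. Let $d\ge6$, $p_1\le1/2$, and $\delta^2\kappa\le1/C$. Then every $(R,cR,p_1,p_2)$-sensitive family has $p_2>0$ and*

$$\ln(p_1/p_2)\le C\min\{\ell\Gamma,\ \Gamma+\ell\},\qquad\text{where }\ell=\min\{m,\ln(e\kappa)\}.$$

PROOF. We may assume $p_2<p_1$. All implicit constants below are absolute. Put

$$\kappa_0=2\kappa,\qquad X=\Delta^2\kappa_0=8m\delta^2\kappa\le8m/C.$$

Since $m\ge4$ and $S\ge p_1/2$, we have $S^{-4/m}\le\kappa_0$.

*Step 1: decay estimates.* Since $m/2\ge2$, Equation 6 gives

$$T(\Omega)\le(m\kappa_0/\Omega^2)^{m/4}\quad\text{for all }\Omega>0.\tag{8}$$

By Equation 5, $\hat G(0)\le2\Delta S+p_2\le2(1+\Delta)S$. Let $\Omega_1^2=3m\kappa_0$. For $0<|\omega|\le\Omega_1$, apply Equation 7 with $r=e^2m\kappa_0/\omega^2\ge2$. Since $S^{-2/r}\le\kappa_0^{m/(2r)}$,

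$$|\hat G(\omega)|\le2(1+\Delta)S\,e^{-m/(2r)}\le2(1+\Delta)S\,e^{-\omega^2/(15\kappa_0)}.\tag{9}$$

*Step 2: the cutoff.* Let $D\ge64$ be a large absolute constant, chosen before $C$. Set

$$N=D(\ell+X),\qquad\Omega^2=N\kappa_0,\qquad\text{so that}\quad\gamma=2\pi\sqrt{NX}.$$

We check that $T(\Omega)\le e^{-\gamma}/4$.

Suppose $N<16m$. Then $\ell<m$, so $\ell=\ln(e\kappa)$. Use Equation 9 for frequencies up to $\Omega_1$, and Equation 8 at $\Omega_1$ for the rest. This gives

$$T(\Omega)\le O\big((1+\Delta)\sqrt{\kappa_0}\;e^{-N/30}\big)+3m\cdot3^{-m/4}.$$

Here $(1+\Delta)\sqrt{\kappa_0}=\sqrt{\kappa_0}+\sqrt X\le2e^{\ell+X}=2e^{N/D}$. Hence both terms are $O(e^{-N/64})$, with a constant independent of $D$. Since $\gamma\le2\pi N/\sqrt D$ and $N\ge D$, the required bound holds when $D$ is large enough.

Suppose $N\ge16m$. Equation 8 gives $T(\Omega)\le2^{-m}\le\frac14\,2^{-m/2}$. For $C\ge8$, we have $N\le2Dm$, so $\gamma\le8\pi m\sqrt{D/C}$. The required bound holds when $C$ is large enough in terms of $D$.

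*Step 3: the ratio.* Lemma 4.2 now applies with $\gamma^2=O((\ell+X)X)$. In all cases, $\gamma=O(\ell+X)$. If $X\le\ell$, then $\gamma^2=O(\ell X)$. If $X>\ell$, then $\gamma=O(X)$. Therefore,

$$\ln(p_1/p_2)=O(\min\{\ell X,\ X+\ell\}).\tag{10}$$

If $\kappa\ge e$, then $X\le16\Gamma$, and the theorem follows.

If $\kappa<e$, let $m'=\max\{4,\lceil4\ln(1/p_1)\rceil\}\le m$. Restrict the family to data objects and normal vectors in a subspace of dimension $m'+1$. The restricted family has the same $p_1$ and $p_2$, and its parameters satisfy $\kappa'\le e$ and $\ell'\le2$. After enlarging $C$, Equation 10 applies to it and gives $\ln(p_1/p_2)=O(m'\delta^2)$. Finally, $m'\le8\ln(1/p_1)\le2m(\kappa-1)$, so this bound is $O(\Gamma)$. $\square$

### 4.3 Largest Probability Difference

**Theorem 4.2:** *Let $d\ge3$ and $\delta\le1$, and fix $c>1$. The supremum of $p_1-p_2$ over LSH families and the supremum of $\xi_1-\xi_2$ over reverse LSH families are both $\Theta(\delta^{\min\{m,4\}/2})$. For $d\le6$ and a prescribed $p_1\le1/2$, the supremum of $p_1-p_2$ is $\Theta(\min\{p_1,\delta^{m/2}\})$. The constants do not depend on $d$.*

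PROOF. For the upper bounds, restriction to a subspace lets us assume $m\le4$. Then $1-\cos x\le2|x|^{m/2}$. By Equation 6, every profile satisfies

$$\Big|G(0)-\frac{G(\Delta)+G(-\Delta)}2\Big|\le\int|\hat G(\omega)|\,(1-\cos2\pi\omega\Delta)\,d\omega\le2(4\pi m\delta)^{m/2}.$$

Together with Equation 5, this bounds $p_1-p_2$. For a reverse family, $b-G$ is at least $\xi_1b(0)$ at $0$ and at most $\xi_2b(0)$ at $\pm\Delta$. Applying the same inequality to both $b$ and $G$ bounds $\xi_1-\xi_2$.

For the lower bound with $d\ge6$, use Lemma 3.1 with $p_1=1/2$. For $d\le6$, Theorem 3.1 gives a family with near probability $p_0=\min\{p_1,(\delta^2/A)^{m/4}\}$ and far probability $0$. Mix it with the constant family, giving the latter the weight $\vartheta\le1/2$ for which $\vartheta+(1-\vartheta)p_0=p_1$. The resulting difference is at least $p_0/2$.

To obtain a reverse family, replace each label by an independent random bit and flip the bit of the query. A collision probability $p$ becomes a separation probability $(1+p)/2$. $\square$

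### 4.4 Consequences

**Corollary 4.1:** *Fix $c>1$, and let $d\ge6$, $\delta\le1$, and $p_1\le1/2$. The supremum of $1-p_2/p_1$ is $\Omega(\min\{1,\Gamma\})$ and $O(\min\{1,\ell\Gamma\})$. These bounds differ by a factor $O(\log(2/\delta))$. For fixed $d$, both are $\Theta(\min\{1,\delta^2p_1^{-4/(d-2)}\})$.*

PROOF. The lower bound follows from Theorem 3.1. If $\delta^2\kappa\le1/C$, Theorem 4.1 gives the upper bound, and $\ell\le\ln(e/\delta^2)$. Since $p_1\le1/2$, we always have $m(\kappa-1)=\Omega(\kappa)$. Hence, if $\delta^2\kappa>1/C$, then $\Gamma=\Omega(1)$ and both bounds are constants. For fixed $d$, we have $\ell=O(1)$ and $\Gamma=\Theta(\delta^2\kappa)$. $\square$

**Query Cost.** In $(K,L)$-bucketing [11], regard the $K$ concatenated functions as one family. Constant success probability requires $L=\Theta(1/p_1)$ tables, and each table returns up to $np_2$ far objects in expectation. The standard query cost is therefore $(1+np_2)/p_1$.

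**Corollary 4.2:** *For fixed $d\ge3$ and $c>1$, the infimum of $(1+np_2)/p_1$ over all $(R,cR,p_1,p_2)$-sensitive families is $\Theta(\min\{n,\delta^{-(d-2)/2}\})$.*

PROOF. The constant family and PH give the upper bound. For the lower bound, thinning lets us assume $p_1\le1/2$ at the cost of a factor 2. By Theorems 4.1 and 4.2, there is a constant $C_d$ such that $p_1\ge C_d\delta^{m/2}$ implies $p_2\ge p_1/2$. So either $1/p_1>\delta^{-m/2}/C_d$ or $np_2/p_1\ge n/2$. $\square$

**Interactive Protocols.** Theorem 4.1 also limits schemes in which the two sides exchange messages.

**Corollary 4.3:** *Let $d\ge6$ and $\delta\le1/C$. A public-coin protocol that distinguishes near from far pairs with error at most $1/3$ must exchange $\Omega\big(d\log(1+1/(d\delta^2))\big)$ bits.*

PROOF. Suppose the protocol uses exactly $B$ bits, the last of which is the answer. Draw its coins and a uniform $B$-bit transcript. Each side takes label $0$ if the transcript answers "near" and is consistent with its input. Otherwise, it takes its own null label. This family has $p_1=\frac23\,2^{-B}$ and $p_2=p_1/2$.

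If $\delta^2\kappa\le1/C$, Theorem 4.1 gives $\ln2\le C\ell\Gamma\le Cm\delta^2(\kappa^2-1)$. Otherwise, $\kappa\ge1/\delta$. In both cases, $\kappa^2\ge1+\Omega(1/(m\delta^2))$. The claim follows from $\ln(1/p_1)=\frac m4\ln\kappa$. $\square$

For $d\ge\delta^{-2}$, this is the $\Omega(\delta^{-2})$ bound known from gap orthogonality [4, 18].

**Remarks.** The limits also apply to data-dependent families when the database is an $R/2$-net of the ball. Suppose a family is sensitive only for the objects of such a database, against all queries. Rounding each point to the net extends it to the whole ball, with near distance $R/2$ and far distance $2\delta$.

Theorem 4.1 does not carry over to reverse families. Clip and pad as in Lemma 3.1, but use the vectors $\mathbf o/\sqrt2$ and $\pm\mathbf q/\sqrt5$, with one random sign shared by $K$ Gaussian sign bits. The collision probability is

$$2^{-K-1}\big((1+\psi)^K+(1-\psi)^K\big),\qquad\psi=\frac2\pi\arcsin\frac{d_{P2H}}{\sqrt{10}}.$$

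For fixed $c$ and a suitable $K=O(1/\delta)$, far pairs collide at least twice as often as near pairs. For an LSH family, a ratio of 2 requires $p_1=2^{-\Omega(\delta^{-2})}$ when $\delta$ is small and $d\ge\delta^{-2}$. Hence, reversing the roles of near and far can improve the ratio, although it cannot improve the order of the difference.

## 5 CONCLUSION

We studied which collision probabilities hyperplane hashing can attain on unnormalized data. The $\delta^2$ difference of the quadratic transformation is unavoidable for $d\ge6$, and it can be beaten for $d=3,4,5$. In every fixed dimension, we determined the best $p_1-p_2$ at each $p_1\le1/2$ up to a constant factor. PH eliminates far collisions at the largest possible order of $p_1$.

Two questions remain open. The first is whether the factor $\ell$ in Theorem 4.1 can be removed when $d$ and $\kappa$ both grow. The second is the full trade-off for reverse families, for which we determined only the largest difference. Our results are theoretical, and we have not evaluated PH experimentally.
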